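# Complexity Analysis of Monte Carlo Methods and Physics-Informed Neural Networks for High-Dimensional Dynamic PDEs of Second Order in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of approximating the wave and Sine-Gordon equations depends on the spatial dimension $d$ and the accuracy $\varepsilon$. For periodic data of bounded energy and any fixed final time, the optimal randomized algorithm uses
$$\exp\Big(\Theta\Big(d\,\ln\Big(1+\frac1{d\varepsilon}\Big)\Big)\Big)$$
point values of the data, uniformly in $d\ge2$. The cost at a fixed accuracy is therefore bounded independently of the dimension. In contrast with parabolic equations, however, no algorithm has cost polynomial in $d$ and $1/\varepsilon$. We also show that physics-informed neural networks (PINN) reach the energy error $O(\varepsilon)$ with $\mathrm{poly}(d)\,e^{O(1/\varepsilon)}$ neurons and training points, whenever the data are approximated by networks of polynomial size and derivative bounds. If one-way functions exist, the network size cannot be made polynomial in $d$ and $1/\varepsilon$, at any depth and even for the free wave equation. The sampling bounds extend to linear elastodynamics, up to a factor $d$.

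**Keywords:** *physics informed neural network; curse of dimensionality; wave equation; Sine-Gordon equation; Monte Carlo method; lower bound*

## 1 Introduction

Much of the interest in neural networks for partial differential equations (PDE) comes from high-dimensional problems, where the cost of a mesh is exponential in the dimension $d$. For parabolic equations this interest has a rigorous basis. Monte Carlo methods and neural networks approximate Kolmogorov and semilinear heat equations at a cost polynomial in $d$ and $1/\varepsilon$ [3, 4, 5]. For Kolmogorov equations, so does the PINN method of [2]; see [6]. These results all rest on the Feynman–Kac formula.

Less is known for hyperbolic equations. Qian, Zhang, Huang and Dong [1] found loss functions that control the energy error of PINN for the wave, Sine-Gordon and elastodynamic equations; see also [7]. Their networks have width of order $N^{d+1}$ at resolution $N$, and they concentrate on $d\le3$.

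The probabilistic representations of waves in [8, 9, 10] are confined to $d\le3$ too, because the fundamental solution is not a measure in higher dimensions. Chatterjee's formula [11] produces waves in any dimension, but not from prescribed initial data. The closest work is that of Muñoz and Valenzuela [12]. They turn [9] into network approximations of nonlinear waves for $d\le3$ and small data or short times, and they single out large $d$ as an open problem. For the linear equation with Barron data, dimension-independent rates follow from a plane wave decomposition [13].

In this paper we settle the high-dimensional problem in the mean-square sense, on the torus, for every Lipschitz nonlinearity and every final time. Put
$$\Lambda=\Lambda(\varepsilon,d)=d\ln\Big(1+\frac1{d\varepsilon}\Big).$$
We prove the following.

- The number of data values needed to evaluate the solution with error $\varepsilon$ lies between $e^{c\Lambda}$ and $e^{C\Lambda}$ for all $d\ge2$ (Theorem 4.1). It grows exponentially with $d$ until $d\approx1/\varepsilon$, and then saturates at $e^{\Theta(1/\varepsilon)}$. The lower bound is unconditional and covers all adaptive randomized algorithms.
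- For data approximated by networks of polynomial size and derivative bounds, minimizers of the training loss of [1] have energy error $O(\varepsilon)$ with $\mathrm{poly}(d)\,e^{C/\varepsilon}$ neurons and random training points (Theorems 4.2 and 4.3). No regularity of the solution is assumed.
- If one-way functions exist, there are network data of polynomial size whose solutions cannot be approximated to inverse polynomial accuracy by any network of polynomial size (Theorem 4.4). Unlike the algorithmic hardness results in [14], this excludes the existence of an approximating network.

Both sampling bounds come from one kernel, a Taylor polynomial of the Poisson kernel at a complex time. Its $L^1$ norm gives the upper bound and its $L^\infty$ norm gives the lower bound.

Several other tools are borrowed. Nested Picard sampling and its conversion into networks follow [3, 4, 5], and the random partition in Section 3 is from [15]. That a transform with uniformly small entries is hard to sample is the principle behind Forrelation [16]. The proof of Theorem 4.4 combines the fractional Talbot effect [17] with functions of Maiorana–McFarland type [18].

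Section 2 fixes the setting. Sections 3, 4 and 5 treat the wave, Sine-Gordon and elastodynamic equations, and Section 6 contains closing remarks. The appendix (Section 7) proves the theorems of Sections 4 and 5.

## 2 Monte Carlo Methods and PINN for Approximating PDEs

### 2.1 Generic PDE of Second Order in Time

Let $D=\mathbb R^d/\mathbb Z^d$, $T>0$ and $\Omega=D\times[0,T]$. We consider
$$u_t-v=0,\qquad v_t-\Delta u+g(u)=0,\qquad u(\cdot,0)=\psi_1,\quad v(\cdot,0)=\psi_2, \tag{2.1}$$
where $g(0)=0$ and $g$ is $L$-Lipschitz, with $L\ge1$. The wave equation is $g=0$, and the Sine-Gordon equation is $g(u)=\sin u$, possibly with an added mass term.

The norm of $L^2(D)$ is written $\|\cdot\|$. For a random function, $\|\cdot\|_*=(\mathbb E\|\cdot\|^2)^{1/2}$. The $C^k$ norm is the largest supremum of a partial derivative of order at most $k$. **The constants $c,C,\varepsilon_0>0$, and those implied by $\lesssim$, depend only on $T$ and $L$.** Throughout, $0<\varepsilon\le\varepsilon_0$.

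Let $A=\sqrt{-\Delta}$, so that $\|A\phi\|=\|\nabla\phi\|$. Set $\mathsf C(t)=\cos(tA)$ and $\mathsf S(t)=\int_0^t\mathsf C(s)\,ds$. The solution of (2.1) is the unique $u\in C([0,T];L^2)$ with $u=u^{\rm lin}+u^{\rm nl}$, where
$$u^{\rm lin}(t)=\mathsf C(t)\psi_1+\mathsf S(t)\psi_2,\qquad u^{\rm nl}(t)=-\int_0^t\mathsf S(t-s)g(u(s))\,ds .$$

We use two classes of data.

- $\mathcal F_d$ consists of the continuous pairs with $\|\psi_1\|,\|\nabla\psi_1\|,\|\psi_2\|\le1$.
- $\mathcal F_d^{\rm Lip}\subset\mathcal F_d$ consists of the pairs in which $\psi_1$ is $1$-Lipschitz for the Euclidean distance, $|\psi_1|\le1$ and $\psi_2=0$.

**Lemma 2.1.** *Let $0\le t\le T$.*

*(a) Two solutions satisfy $\|u(t)-\tilde u(t)\|\lesssim\|\psi_1-\tilde\psi_1\|+\|(1+A)^{-1}(\psi_2-\tilde\psi_2)\|$. Moreover $\|Au^{\rm nl}(t)\|\lesssim\|\psi_1\|+\|\psi_2\|$.*

*(b) For data in $\mathcal F_d$, the $L^2$ norms of $u$, $u_t$, $Au$, $Ag(u)$ and $A^2u^{\rm nl}$ at time $t$ are $\lesssim1$.*

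*Proof.* As operators on $L^2$, $\|\mathsf C(t)\|\le1$, $\|\mathsf S(t)\|\le t$ and $\|A\mathsf S(t)\|\le1$. Together with Grönwall's inequality, these give (a) and the bounds on $u$, $u_t$ and $Au$. Finally, $\|Ag(u)\|\le L\|Au\|$ and $\|A^2u^{\rm nl}(t)\|\le\int_0^t\|Ag(u)\|\,ds$. ∎

### 2.2 Sampling Algorithms

An *algorithm with $n$ evaluations* receives a point $x\in D$ and a random seed. It reads $(\psi_1,\psi_2)$ at no more than $n$ adaptively chosen points and returns a number $\mathcal A(x)$. All its steps are measurable, and computation is not restricted.

For a class $\mathcal G$ of data, let $n(\varepsilon,\mathcal G)$ be the least $n$ for which some algorithm satisfies
$$\|\mathcal A-u(\cdot,T)\|_*\le\varepsilon\quad\text{for all data in }\mathcal G .$$

The function $\Lambda$ increases with $d$, and
$$\ln(1/\varepsilon)\le\Lambda\le1/\varepsilon,\qquad \Lambda\ge(\ln2)/\varepsilon\ \text{ if } d\ge1/\varepsilon,\qquad \Lambda(\varepsilon/a,d)\le a\Lambda(\varepsilon,d)\ \text{ if }a\ge1 . \tag{2.2}$$
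By the last inequality, it suffices to reach the error $C\varepsilon$ in upper bounds.

### 2.3 Neural Network Representation of a Function

To impose periodicity exactly, as in [21], the inputs are $t$, $\cos2\pi x_i$ and $\sin2\pi x_i$ for $1\le i\le d$. The input $t$ is dropped for functions on $D$.

A *network* is a finite sequence of neurons. Each neuron is the $\tanh$ of an affine function of the inputs and the earlier neurons. The outputs are affine functions of the inputs and all the neurons. A network has *size at most $Q$* if it has at most $Q$ neurons and its coefficients $\theta$ lie in $[-e^Q,e^Q]$. A translate in $x$ of a network is again a network, with coefficients at most $\sqrt2$ times larger.

Let $\Theta_Q$ be the set of networks of size at most $Q$ with two outputs $(u_\theta,v_\theta)$, each of $C^2(\Omega)$ norm at most $Q$.

### 2.4 PINN for the Initial Value Problem

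The residuals of [1] are
$$R_{int1}=u_{\theta t}-v_\theta,\qquad R_{int2}=v_{\theta t}-\Delta u_\theta+g(u_\theta),$$
$$R_{tb1}=u_\theta(\cdot,0)-\psi_1,\qquad R_{tb2}=v_\theta(\cdot,0)-\psi_2 .$$
The boundary residuals vanish for periodic networks, so the generalization error of [1] becomes
$$\mathcal E_G(\theta)^2=\int_\Omega\big(|R_{int1}|^2+|\nabla R_{int1}|^2+|R_{int2}|^2\big)+\int_D\big(|R_{tb1}|^2+|\nabla R_{tb1}|^2+|R_{tb2}|^2\big).$$

The training loss $\mathcal E_T(\theta,\mathcal S)^2$ replaces both integrals by Monte Carlo quadrature. The training set $\mathcal S$ consists of $N$ independent uniform points in $\Omega$ and $N$ in $D$. With $\hat u=u_\theta-u$ and $\hat v=v_\theta-v$, the total error is
$$\mathcal E(\theta)^2=\int_\Omega\big(|\hat u|^2+|\nabla\hat u|^2+|\hat v|^2\big).$$

For data in $\mathcal F_d$, the energy estimate of [1] holds with a constant independent of $d$:
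$$\mathcal E(\theta)\lesssim\mathcal E_G(\theta). \tag{2.3}$$
Indeed, $(\hat u,\hat v)$ is a mild solution of $\hat u_t-\hat v=R_{int1}$, $\hat v_t-\Delta\hat u=R_{int2}-g(u_\theta)+g(u)$. The wave group has norm $\lesssim1$ on $H^1\times L^2$, so Duhamel's formula and Grönwall's inequality give (2.3).

## 3 Approximating the Wave Equation

### 3.1 A Probabilistic Representation in Every Dimension

For $b>0$ and an integer $m\ge1$, define the filter
$$\chi(\omega)=e^{-b\omega}\sum_{j=0}^m\frac{(b\omega)^j}{j!},\qquad\omega\ge0 .$$
Then $1-\chi(\omega)=\mathbb P(X>m)$, where $X$ is a Poisson variable of mean $b\omega$. Markov's inequality for $X$ and for $X(X-1)$ gives
$$0\le1-\chi(\omega)\le\min\{1,\ \omega/K,\ \omega^2/K^2\}\qquad\text{whenever } 0<K\le m/b. \tag{3.1}$$

For $\operatorname{Re}z>0$ and $y\in\mathbb R^d$, let
$$p_z(y)=\frac{\Gamma(\frac{d+1}2)}{\pi^{(d+1)/2}}\,\frac{z}{(z^2+|y|^2)^{(d+1)/2}},$$
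with the principal branch. For $z>0$ this is the Poisson kernel, a probability density with Fourier transform $e^{-z|\xi|}$ [22, Ch. I].

If $z=|z|e^{i\vartheta}$, then
$$|z^2+|y|^2|\ge\operatorname{Re}\big(e^{-i\vartheta}(z^2+|y|^2)\big)=(|z|^2+|y|^2)\cos\vartheta .$$
Also $|z^2+|y|^2|\ge\operatorname{Re}z^2+|y|^2$. Hence, for $\beta>0$,
$$|p_z|\le\Big(\frac{|z|}{\operatorname{Re}z}\Big)^{\frac{d+1}2}p_{|z|},\qquad\text{and}\qquad |p_z|\le\frac{|z|}\beta\,p_\beta\quad\text{if }\operatorname{Re}z^2\ge\beta^2. \tag{3.2}$$
By analytic continuation, $p_z$ has Fourier transform $e^{-z|\xi|}$ throughout $\operatorname{Re}z>0$.

Define the even kernel
$$\mathcal K_t(y)=\operatorname{Re}\sum_{j=0}^m\frac{(-b)^j}{j!}\,\partial_z^jp_z(y)\Big|_{z=b-it}.$$
Its Fourier transform is $\chi(|\xi|)\cos(t|\xi|)$. Cauchy's estimate on a circle of radius $b/4$ gives
$$|\partial_t^l\mathcal K_t(y)|\le4^{m+1}\Big(\frac{4(m+l)}b\Big)^l\max_{|z-(b-it)|=b/4}|p_z(y)| . \tag{3.3}$$

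Let $Y$ have density $p_{b/3}$, and put
$$w(t,y)=\frac{\mathcal K_t(y)}{p_{b/3}(y)},\qquad \tilde w(t,y)=\int_0^tw(s,y)\,ds .$$
Testing on Fourier modes shows that, for $\phi\in L^2(D)$,
$$\chi(A)\mathsf C(t)\phi(x)=\mathbb E\big[w(t,Y)\phi(x+Y)\big],\qquad \chi(A)\mathsf S(t)\phi(x)=\mathbb E\big[\tilde w(t,Y)\phi(x+Y)\big]. \tag{3.4}$$

**Lemma 3.1.** *Let $K\ge1$. The following bounds hold for all $t\in[0,T]$ and $y\in\mathbb R^d$.*

*(a) With $b=4T$ and $m=\lceil4TK\rceil$, we have $|\partial_t^lw|\le e^{CK}$ for $0\le l\le4$.*

*(b) There are $b$ and $m$ with $m/b\ge K$ such that $|w|\le\exp\big(Cd\ln(1+K/d)\big)$.*

*Proof.* (a) On the circle in (3.3) we have $|z-b|\le b/2$. Thus $b/2\le|z|\le3b/2$ and $|\arg z|\le\pi/6$, so $\operatorname{Re}z^2\ge b^2/8$. The second bound in (3.2) gives $|p_z|\le\frac92p_{b/3}$, and (3.3) gives the claim.

(b) If $d\ge K$, use (a) and $d\ln(1+K/d)\ge K\ln2$. If $d<K$, take $m=d$ and $b=d/K$. On the circle, $\operatorname{Re}z\ge3b/4$ and $|z|\le T+2$. Applying the two bounds in (3.2) in turn yields $|p_z|\le(C/b)^{(d+3)/2}p_{b/3}$. Hence $|w|\le4^{d+1}(CK/d)^{(d+3)/2}$, which implies the claim. ∎

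The same kernel gives a dispersive estimate with explicit dependence on the dimension.

**Lemma 3.2.** *Let $m=d$, $b\le T$ and $T\le t\le2T$. Then*
$$\|\chi(A)\mathsf C(t)\phi\|_{L^\infty(D)}\le(C\sqrt d\,)^d\,b^{-(d+1)/2}\,\|\phi\|_{L^1(D)} .$$

*Proof.* On the circle in (3.3), $\operatorname{Re}z\ge3b/4$ and $T/2\le|z|\le4T$. So (3.2) and (3.3) give $|\mathcal K_t|\le C^db^{-(d+1)/2}p_{T/2}$. The periodization of $p_{T/2}$ has Fourier coefficients $e^{-\pi T|k|}$. It is therefore bounded by
$$\sum_{k\in\mathbb Z^d}e^{-\pi T|k|_1/\sqrt d}\le\Big(1+\frac{2\sqrt d}{\pi T}\Big)^d .\qquad∎$$

### 3.2 Complexity Analysis

#### 3.2.1 Upper Bound

**Theorem 3.3.** *For the wave equation, $n(\varepsilon,\mathcal F_d)\le e^{C\Lambda}$.*

*Proof.* Apply Lemma 3.1(b) with $K=1/\varepsilon$, and let $M_1=e^{C\Lambda}$ be the resulting bound on $|w|$. With $N_1=\lceil M_1^2/\varepsilon^2\rceil$ independent copies $Y_i$ of $Y$, set
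$$U^{\rm lin}(x,t)=\frac1{N_1}\sum_{i=1}^{N_1}\big[w(t,Y_i)\psi_1(x+Y_i)+\tilde w(t,Y_i)\psi_2(x+Y_i)\big]. \tag{3.5}$$
By (3.4), its mean is $\chi(A)u^{\rm lin}(t)$. By (3.1), the mean is within $\varepsilon\|Au^{\rm lin}(t)\|\le2\varepsilon$ of $u^{\rm lin}(t)$. Each summand has $L^2(D)$ norm at most $(1+T)M_1$, so the integrated variance is at most $(1+T)^2\varepsilon^2$. Therefore
$$\|U^{\rm lin}(t)-u^{\rm lin}(t)\|_*\lesssim\varepsilon\qquad(0\le t\le T). \tag{3.6}$$
The theorem follows from (2.2). ∎

#### 3.2.2 Lower Bound

We prove the lower bound for all nonlinearities at once.

**Theorem 3.4.** *For every $g$ as in (2.1) and every $d\ge2$, $\ n(\varepsilon,\mathcal F_d^{\rm Lip})\ge e^{c\Lambda}$.*

*Proof.* Let $r_0\le1/8$ be a small constant depending on $T$ and $L$. Put
$$\ell=\min\{d,\lfloor r_0/(32\varepsilon)\rfloor\},\qquad h=8\varepsilon,\qquad r=4\ell h\le r_0 .$$
For small $\varepsilon_0$ we have $\ell\ge2$. The data below depend only on the first $\ell$ coordinates, and hence so do the solutions. We regard them as functions on the $\ell$-dimensional torus.

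*Step 1: the data.* Draw independent uniform points $z_1,z_2,\dots$. Using open balls, set
$$V_j=B(z_j,r)\setminus\bigcup_{i<j}B(z_i,r),\qquad \varphi_j(x)=\min\{1,\operatorname{dist}(x,V_j^c)/h\}.$$
Fix $x$. The first centre $z_j$ that falls in $B(x,r+h)$ is uniform in that ball. It lies in $B(x,r-h)$ with probability
$$\Big(\frac{r-h}{r+h}\Big)^\ell\ge1-\frac{2\ell h}r=\frac12 .$$
In that case $B(x,h)\subset V_j$, so $\varphi_j(x)=1$. We may therefore fix finitely many centres such that $\sum_j\|\varphi_j\|^2\ge1/3$.

With independent uniform signs $\eta_j$, take
$$\psi_1=h\sum_j\eta_j\varphi_j,\qquad\psi_2=0 .$$
The cells $V_j$ are disjoint, so $|\psi_1|\le h$ and $|\nabla\psi_1|\le1$ almost everywhere. These data lie in $\mathcal F_d^{\rm Lip}$.

*Step 2: the wave emitted by one cell.* Let $a=2re_1$, $\phi_j=\varphi_j-\varphi_j(\cdot+a)$ and $W_j=\mathsf C(T)\phi_j$. The two terms of $\phi_j$ are nonzero on disjoint sets. Hence
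$$\sum_j\|\phi_j\|^2\ge\frac23,\qquad\sum_j\|\phi_j\|_{L^1}\le2,\qquad\sum_j\|A\phi_j\|^2\le\frac4{h^2},$$
and the volume bound for a Euclidean ball gives $\|\phi_j\|_{L^1}\le2(2\pi er^2/\ell)^{\ell/2}$.

Use the filter with $m=\ell$ and $b=r/400$, so that $K=m/b=100/h$. For $t\in\{T,2T\}$, Lemma 3.2 in dimension $\ell$ gives
$$\|\chi(A)\mathsf C(t)\phi_j\|_{L^\infty}\le C^\ell r^{(\ell-1)/2}\le\gamma:=\frac{r^{\ell/8}}{100}. \tag{3.7}$$
The last inequality holds for small $r_0$, because $(\ell-1)/2\ge\ell/4$. By (3.1),
$$\sum_j\|(1-\chi(A))W_j\|^2\le4\cdot10^{-4},\qquad\sum_j\big|\langle(1-\chi(A))\mathsf C(2T)\phi_j,\phi_j\rangle\big|\le4\cdot10^{-4}. \tag{3.8}$$
Since $2\mathsf C(T)^2=1+\mathsf C(2T)$, it follows that
$$\sum_j\|W_j\|^2\ge\frac13-\gamma-2\cdot10^{-4}\ge0.32. \tag{3.9}$$

*Step 3: few evaluations reveal little.* Let $\mathcal B$ be an algorithm with at most $r^{-\ell/4}$ evaluations. We may tell it the sign $\eta_j$ whenever it reads a point of $V_j$. Fix its input $x$ and its seed, and let $J$ be the set of revealed indices.

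Given all the answers, the other signs are still independent and uniform. The conditional mean-square error in predicting $h\sum_j\eta_jW_j(x)$ is thus at least $h^2\sum_{j\notin J}W_j(x)^2$. By (3.7), whatever $J$ is,
$$\sum_{j\in J}W_j(x)^2\le2r^{-\ell/4}\gamma^2+2\sum_j\big|(1-\chi(A))W_j(x)\big|^2 .$$
By (3.8), the right side has integral at most $10^{-3}$. Averaging over $x$, the seed and the signs, and using (3.9), we obtain
$$\Big\|\mathcal B-h\sum_j\eta_jW_j\Big\|_*\ge\frac h2. \tag{3.10}$$

*Step 4: conclusion.* Suppose $\mathcal A$ has error at most $\varepsilon$ with $n$ evaluations. Then $\mathcal B(x)=\mathcal A(x)-\mathcal A(x+a)$ uses $2n$ evaluations. By Lemma 2.1(a), for small $r_0$,
$$\Big\|\mathcal B-h\sum_j\eta_jW_j\Big\|_*\le2\varepsilon+|a|\max_\eta\|Au^{\rm nl}(T)\|\le\frac h4+Crh<\frac h2 .$$
So (3.10) forces $\ln(2n)>\frac\ell4\ln(1/r)$.

If $\ell=d$, then $\Lambda=\ell\ln(1+32/r)\le7\ell\ln(1/r)$. If $\ell<d$, then $\ell\ge r_0/(64\varepsilon)\ge r_0\Lambda/64$. In both cases $\ln(2n)\ge c\Lambda$. The factor $2$ is absorbed because $\Lambda\ge\ln(1/\varepsilon_0)$. ∎

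**Remark 3.5.** Analytic data restore polynomial cost for the wave equation. Suppose $\|e^{\sigma A}\psi_i\|\le1$ for $i=1,2$ and some $\sigma>0$. Markov's inequality for $(1+\sigma/b)^X$ gives $1-\chi(\omega)\le(1+\sigma/b)^{-m}e^{\sigma\omega}$. With $b=4T$ and $m=O(\ln(1/\varepsilon))$, the estimator (3.5) needs only $\varepsilon^{-C(T,\sigma)}$ evaluations, in every dimension.

## 4 Approximating the Sine-Gordon Equation

The theorems of this section hold for every $g$ as in (2.1), including $g=0$. They are proved in Section 7.2.

### 4.1 Complexity Analysis

**Theorem 4.1.** *For all $d\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\exp\Big(c\,d\ln\Big(1+\frac1{d\varepsilon}\Big)\Big)\le n(\varepsilon,\mathcal F_d^{\rm Lip})\le n(\varepsilon,\mathcal F_d)\le\exp\Big(C\,d\ln\Big(1+\frac1{d\varepsilon}\Big)\Big).$$
*In particular, $e^{c/\varepsilon}\le\sup_dn(\varepsilon,\mathcal F_d)\le e^{C/\varepsilon}$.*

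Nesting the estimator (3.5) through a Picard iteration would lose a factor $\ln(1/\varepsilon)$ in the exponent. We avoid this loss because $u^{\rm nl}$ has one more derivative than $u^{\rm lin}$. The nested levels then only need frequencies up to $\varepsilon^{-1/2}$.

### 4.2 Physics Informed Neural Networks

For some $P\ge d$, we make the following assumption on the data.

**(H)** The data satisfy $\|\psi_1\|,\|\Delta\psi_1\|,\|\psi_2\|,\|\nabla\psi_2\|\le1$ and $\|\psi_1\|_{C^1},\|\psi_2\|_{C^0}\le P$. There are networks $\tilde\psi_1,\tilde\psi_2$, of size and $C^2$ norm at most $P$, with
$$\|\tilde\psi_1-\psi_1\|_{H^1}+\|\tilde\psi_2-\psi_2\|\le\varepsilon .$$

Such data belong to $\mathcal F_d$. The first theorem bounds the residuals, and the second bounds the total error.

**Theorem 4.2.** *There are an absolute constant $\kappa$ and a constant $C$ such that the following holds. Under (H), with $Q=\lceil P^\kappa e^{C/\varepsilon}\rceil$, some $\theta\in\Theta_Q$ satisfies $\mathcal E_G(\theta)\lesssim\varepsilon$.*

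**Theorem 4.3.** *Assume (H), take $Q$ as in Theorem 4.2, and let $0<\delta<1$ and $N\ge Q^{17}\ln(2/\delta)$. With probability at least $1-\delta$,*
$$\mathcal E(\theta)\lesssim\mathcal E_T(\theta,\mathcal S)+\varepsilon\quad\text{for all }\theta\in\Theta_Q,\qquad\text{and}\qquad\min_{\theta\in\Theta_Q}\mathcal E_T(\theta,\mathcal S)\lesssim\varepsilon .$$
*On this event, every minimizer of the training loss over $\Theta_Q$ has total error $\lesssim\varepsilon$.*

When $P$ is polynomial in $d$, so are the network size and the number of training points, with a degree independent of $\varepsilon$.

### 4.3 Lower Bound on the Network Size

By a one-way function we mean a polynomial-time computable function that no family of polynomial-size circuits inverts with non-negligible probability.

**Theorem 4.4.** *Assume that one-way functions exist, and fix $T$ and $g$. There are a constant $\kappa_1$ and, for all large $d$, networks $\psi^{(d)}$ of size at most $d^{\kappa_1}$ with $\|\psi^{(d)}\|_{C^2}\le1/d$, with the following property. If $u^{(d)}$ solves (2.1) with data $(\psi^{(d)},0)$, then the least size of a network $\Phi$ with*
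$$\|\Phi-u^{(d)}(\cdot,T)\|\le d^{-\kappa_1}$$
*grows faster than every power of $d$.*

These data satisfy (H) with $P=d^{\kappa_1}$. Thus, under this assumption, the analogue of the parabolic approximation theorems [3, 5, 6] is false for waves.

## 5 Approximating the Linear Elastodynamic Equation

Let $\rho,\mu>0$ and $\lambda\ge0$, and consider the system
$$\rho\,\mathbf u_{tt}-\mu\Delta\mathbf u-(\mu+\lambda)\nabla(\nabla\cdot\mathbf u)=0,\qquad\mathbf u:\Omega\to\mathbb R^d .$$
Define $n_{\rm el}(\varepsilon,d)$ in the same way as $n(\varepsilon,\mathcal F_d)$, with Euclidean and Frobenius norms. One evaluation now returns the full vectors $\boldsymbol\psi_1$ and $\boldsymbol\psi_2$ at a point.

**Theorem 5.1.** *There are $c,C,\varepsilon_0$, depending only on $T,\rho,\mu,\lambda$, such that for $d\ge3$ and $\varepsilon\le\varepsilon_0$,*
$$e^{c\Lambda}\le n_{\rm el}(\varepsilon,d)\le d\,e^{C\Lambda}.$$

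The proof is in Section 7.3.

## 6 Concluding Remarks

Overcoming the curse of dimensionality has two common meanings: cost polynomial in $d$ at each fixed accuracy, and cost polynomial in $d$ and $1/\varepsilon$ jointly. For the three equations studied in [1], sampling algorithms achieve the first and cannot achieve the second. For the two scalar equations we have found the logarithm of the optimal number of evaluations up to a constant factor, and shown that PINN achieves the first.

Theorem 4.4 is the only conditional result. It gives a superpolynomial bound, which does not match $e^{C/\varepsilon}$. The PINN theorems concern deep networks with a $C^2$ constraint and do not address how a minimizer is found. Boundaries and source terms have not been considered.

## 7 Appendix: Auxiliary Results and Proofs of Main Theorems from Sections 4 and 5

### 7.1 Some Auxiliary Results

The first lemma is of a standard kind; compare [20].

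**Lemma 7.1.** *Let $R\ge1$ and $0<\eta<1$.*

*(a) If $F$ is $L$-Lipschitz with $F(0)=0$, there is a $\tanh$ network $\tilde F$ on $\mathbb R$ with one hidden layer such that $|\tilde F-F|\le\eta$ on $[-R,R]$ and $|\tilde F'|\le L+1$ on $\mathbb R$. Its width, its coefficients and $\sup|\tilde F''|$ are bounded by a fixed polynomial in $R,L,1/\eta$.*

*(b) If $F\in C^3(I)$ for a closed interval $I\subset[-R,R]$, there is a network with one hidden layer and $\|\tilde F-F\|_{C^2(I)}\le\eta$. Its width and coefficients are bounded by a fixed polynomial in $R,\|F\|_{C^3},1/\eta$.*

*(c) Four neurons, with coefficients polynomial in $R/\eta$, approximate $(a,b)\mapsto ab$ within $\eta$ in $C^2([-R,R]^2)$.*

*Proof.* Extend $F$ from the given interval to a function supported in $[-2R,2R]$. In (a) keep the Lipschitz constant, and in (b) keep the $C^3$ norm up to an absolute factor. For $0<h\le1$, the function
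$$F_h(z)=\frac12\int F'(s)\tanh\frac{z-s}h\,ds$$
is the convolution of $F$ with the probability density $(2h)^{-1}\operatorname{sech}^2(\cdot/h)$. Hence $|F_h'|\le\operatorname{Lip}F$, and $|F_h^{(j)}-F^{(j)}|\le h\operatorname{Lip}F^{(j)}$ whenever $F^{(j)}$ is Lipschitz.

Round $s$ inside the $\tanh$ to a grid of mesh $h'$. This gives a network of width $O(R/h')$, whose $C^2$ distance from $F_h$ is $O(Rh'h^{-3}\operatorname{Lip}F)$. Choosing $h$ and then $h'$ polynomially small proves (a) and (b).

For (c), use $4ab=(a+b)^2-(a-b)^2$ and the expansion
$$\frac{\tanh(1+hs)-2\tanh1+\tanh(1-hs)}{h^2\tanh''(1)}=s^2+O(h^2R^4)\quad\text{in }C^2([-2R,2R]).\qquad∎$$

**Lemma 7.2.** *For networks of size at most $Q$, with $Q\ge d$, the partial derivatives of order at most $3$ of the outputs with respect to $(x,t,\theta)$ are bounded by $e^{CQ^2}$.*

*Proof.* Each affine function has $O(Q)$ terms. By the chain rule and induction on $i$, the derivatives of order $l\le3$ of the $i$-th neuron are at most $(CQe^Q)^{li}$. ∎

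### 7.2 Proof of Main Theorems from Section 4: Sine-Gordon Equation

#### Proof of Theorem 4.1

The lower bound is Theorem 3.4.

For the upper bound, take $U^{\rm lin}$ from (3.5). Let $\chi_2$ and $\tilde w_2$ come from Lemma 3.1(a) with $K=\varepsilon^{-1/2}$, and let $M_2=e^{CK}$ be the bound in that lemma. Put $N_2=\lceil M_2^2/\varepsilon^2\rceil$. Define $U_0=0$ and
$$U_{j+1}(x,t)=U^{\rm lin}(x,t)-\frac t{N_2}\sum_{i=1}^{N_2}\tilde w_2(t-t\tau_{ji},Y_{ji})\,g\big(U_j(x+Y_{ji},t\tau_{ji})\big). \tag{7.1}$$
Here the $\tau_{ji}$ are uniform on $[0,1]$, the $Y_{ji}$ have density $p_{4T/3}$, and all random variables are independent.

Condition on $U_j$. By (3.4), the last term of (7.1), including its sign, has mean
$$\chi_2(A)u^{\rm nl}(t)-\int_0^t\chi_2(A)\mathsf S(t-s)\big[g(U_j(s))-g(u(s))\big]\,ds .$$
Its fluctuation about this mean has $\|\cdot\|_*$ norm at most $T^2L\varepsilon\sup_s\|U_j(s)\|_*$. By (3.1) and Lemma 2.1(b),
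$$\|(1-\chi_2(A))u^{\rm nl}(t)\|\le\varepsilon\|A^2u^{\rm nl}(t)\|\lesssim\varepsilon .$$
Together with (3.6), this shows that $e_j(t)=\|U_j(t)-u(t)\|_*$ satisfies
$$e_{j+1}(t)\le C\varepsilon+C\varepsilon\sup_se_j(s)+LT\int_0^te_j(s)\,ds .$$

Let $\bar e_j=\sup_te^{-4LTt}e_j(t)$. Then $\bar e_0\lesssim1$, and for small $\varepsilon_0$ we have $\bar e_{j+1}\le C\varepsilon+\bar e_j/2$. With $j_*=\lceil\log_2(1/\varepsilon)\rceil$, we obtain
$$\sup_{0\le t\le T}\|U_{j_*}(t)-u(t)\|_*\lesssim\varepsilon. \tag{7.2}$$

The number of evaluations needed for one value of $U_{j_*}$ is at most
$$N_1(1+N_2)^{j_*}\le\exp\big(C\Lambda+C\varepsilon^{-1/2}\ln(1/\varepsilon)\big).$$
If $d\ge\varepsilon^{-3/4}$, then $\Lambda\ge\varepsilon^{-3/4}\ln2$, so this number is at most $e^{C\Lambda}$.

If $d<\varepsilon^{-3/4}$, then $\Lambda\ge\frac d4\ln(1/\varepsilon)$, and we can afford to recover the data globally. There are at most $(3/\varepsilon)^d$ frequencies with $|k|_\infty\le1/\varepsilon$. Estimate the corresponding Fourier coefficients of $\psi_1$ and $\psi_2$ from $\lceil(3/\varepsilon)^d\varepsilon^{-2}\rceil\le e^{C\Lambda}$ uniform points. The variances sum to at most $2\varepsilon^2$. The omitted modes of $\psi_1$ and of $(1+A)^{-1}\psi_2$ have norm at most $\varepsilon$. By Lemma 2.1(a), the exact solution with the estimated data has error $\lesssim\varepsilon$. ∎

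#### Proof of Theorem 4.2

Call a quantity *moderate* if it is at most $P^\kappa e^{C/\varepsilon}$ with $\kappa$ absolute. A fixed polynomial in moderate quantities is moderate. So are $d$, $M_1$, $N_1$, $(CM_2)^{j_*}$ and $(1+N_2)^{j_*}$.

*Step 1: networks for the nonlinear term.* Build $U^{\rm lin}$ from $\tilde\psi_1,\tilde\psi_2$ instead of $\psi_1,\psi_2$. Then (3.6) still holds, and hence so does (7.2). Let $J=\lceil1/\varepsilon\rceil$ and $t_l=lT/J$ for $0\le l\le J$. For each $l$, fix a realization of (7.1) with $\|U_{j_*}(t_l)-u(t_l)\|\lesssim\varepsilon$.

Since $\sup|U_{j+1}|\le CM_1P+CM_2\sup|U_j|$, all the $U_j$ with $j\le j_*$ are bounded by a moderate number $R$. Take $\tilde g$ from Lemma 7.1(a), and let $\tilde U_j$ be given by (7.1) with $\tilde g$ in place of $g$. Then
$$\sup|\tilde U_{j+1}-U_{j+1}|\le CM_2\big(\eta+\sup|\tilde U_j-U_j|\big).$$
So, for a choice of $\eta$ with $1/\eta$ moderate, the network $G_l=\tilde g(\tilde U_{j_*}(\cdot,t_l))$ satisfies
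$$\|G_l-g(u(t_l))\|\lesssim\varepsilon .$$

Let $a_j$ and $a_j'$ bound the first and second spatial derivatives of $\tilde U_j$, and let $s_j$ be its number of neurons at a fixed time. Then
$$a_{j+1}\le CM_1P+CM_2a_j,\qquad a'_{j+1}\le CM_1P+CM_2\big(a_j'+a_j^2\sup|\tilde g''|\big),$$
$$s_{j+1}\le2N_1P+N_2\big(s_j+\operatorname{width}\tilde g\big).$$
Each recursion is linear in its own unknown, so all three quantities are moderate for $j\le j_*$. The logarithms of the coefficients are also at most moderate. Thus $G_l$ has moderate size and $C^2$ norm.

*Step 2: a function with small residuals.* Take a smooth nonnegative partition of unity $(h_l)$ on $[0,T]$, with $h_l(t)=0$ for $|t-t_l|\ge T/J$ and $\|h_l\|_{C^4}\lesssim J^4$. Put $G=\sum_lh_l(t)G_l(x)$. Since $\|u_t\|\lesssim1$, we have $\|G(t)-g(u(t))\|\lesssim\varepsilon$.

Now let $\chi,w,\tilde w,Y$ come from Lemma 3.1(a) with $K=1/\varepsilon$, and define
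$$W(t)=\chi(A)\Big[\mathsf C(t)\tilde\psi_1+\mathsf S(t)\tilde\psi_2-\int_0^t\mathsf S(t-s)G(s)\,ds\Big].$$
The bracket is within $C\varepsilon$ of $u(t)$, and $\|(1-\chi(A))u\|\le\varepsilon\|Au\|$. Hence $\|W(t)-u(t)\|\lesssim\varepsilon$.

For the pair $(W,W_t)$ we have $R_{int1}=0$. Since $W_{tt}-\Delta W=-\chi(A)G$,
$$R_{int2}=\big[g(W)-g(u)\big]+(1-\chi(A))g(u)+\chi(A)\big[g(u)-G\big].$$
Each term has norm $\lesssim\varepsilon$, the middle one by (3.1) and Lemma 2.1(b). The initial residuals are $\chi(A)\tilde\psi_i-\psi_i$. By (H) and (3.1), they are $\lesssim\varepsilon$ in $H^1$ and $L^2$ respectively. So $(W,W_t)$ has generalization error $\lesssim\varepsilon$.

*Step 3: conversion into a network.* By (3.4), $W=\mathbb E\,\Xi_Y$, where
$$\Xi_y(x,t)=w(t,y)\tilde\psi_1(x+y)+\tilde w(t,y)\tilde\psi_2(x+y)-\sum_lG_l(x+y)\int_0^t\tilde w(t-s,y)h_l(s)\,ds .$$
By Lemma 3.1(a), $\|\Xi_y\|_{C^2(\Omega)}$ is moderate, uniformly in $y$. Consider the Hilbert norm with square
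$$\sum_{|\alpha|\le2}\|\partial^\alpha_{x,t}\phi\|^2_{L^2(\Omega)}+\sum_{|\alpha|\le1}\|\partial_{x,t}^\alpha\phi(\cdot,0)\|^2 .$$
It has $O(d^2)$ terms, so $\Xi_Y$ has moderate variance in this norm. Some average $\overline W$ of moderately many functions $\Xi_y$ is therefore within $\varepsilon/d$ of $W$. Consequently $(\overline W,\overline W_t)$ also has generalization error $\lesssim\varepsilon$.

We can write $\overline W=\sum_i\alpha_i(t)\Phi_i(x)$ and $\overline W_t=\sum_i\alpha_i'(t)\Phi_i(x)$, where the $\Phi_i$ are networks. The number of terms, the $C^4$ norms of the $\alpha_i$, and the sizes and $C^2$ norms of the $\Phi_i$ are moderate. Apply Lemma 7.1(b) to $\alpha_i$ and $\alpha_i'$, and Lemma 7.1(c) to the products. This gives a network of moderate size within $\varepsilon/d$ of $(\overline W,\overline W_t)$ in $C^2(\Omega)$. Its $C^2$ norm is moderate, and $\mathcal E_G(\theta)\lesssim\varepsilon$. ∎

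#### Proof of Theorem 4.3

Identify $\Theta_Q$ with a compact subset of a cube of side $2e^Q$ and dimension $O(Q^2)$. On $\Theta_Q$, both integrands of $\mathcal E_G^2$ lie in $[0,CQ^4]$. By Lemma 7.2, they are $e^{CQ^2}$-Lipschitz in $\theta$. Hence a subset of $\Theta_Q$ with at most $e^{CQ^4}$ elements approximates all these integrands uniformly within $Q^{-2}$.

Apply Hoeffding's inequality and a union bound to this subset. If $N\ge CQ^{12}(Q^4+\ln(2/\delta))$, then with probability at least $1-\delta$,
$$\sup_{\theta\in\Theta_Q}\big|\mathcal E_T(\theta,\mathcal S)^2-\mathcal E_G(\theta)^2\big|\lesssim Q^{-2}\le\varepsilon^2 .$$
For small $\varepsilon_0$, this condition on $N$ follows from the stated one. The first assertion now follows from (2.3), and the second from Theorem 4.2. ∎

#### Proof of Theorem 4.4

By [19], there is a polynomial-time map $\Gamma_0:\{0,1\}^m\to\{0,1\}^{2m}$ whose output on a uniform input cannot be distinguished from a uniform string, with non-negligible advantage, by circuits of polynomial size. We shall build such a circuit from small approximating networks.

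Let $m=\lfloor(d-2)/3\rfloor$ and $n=3m+1$. We use $n+1\le d$ coordinates, named $x_0$ and $x'=(x_1,\dots,x_n)$. A small constant $\delta$, depending only on $T$ and $L$, is fixed in Step 4. The constants in $\lesssim$ do not depend on $\delta$, and "polynomial" means polynomial in $d$.

*Step 1: a function on the cube.* Let $\Gamma(\beta)=(0,\Gamma_0(\beta))\in\{0,1\}^{2m+1}$ and $\nu(\zeta)=|\Gamma^{-1}(\zeta)|$. Let $s(\beta)=\pm1$ be four-wise independent uniform signs, given by one bit of a random polynomial of degree at most three over $\mathbb F_{2^m}$. For $\varrho\in\{0,1\}^m$, put
$$Z(\zeta,\varrho)=\sum_{\beta:\ \Gamma(\beta)=\zeta}s(\beta)(-1)^{\beta\cdot\varrho}.$$
Then $\mathbb E_sZ^2=\nu(\zeta)$ and $\mathbb E_sZ^4\le3\nu(\zeta)^2$. By the Paley–Zygmund inequality and averaging, we can fix $s$ so that, for uniform $\beta$ and $\varrho$,
$$\mathbb P\big(Z(\Gamma(\beta),\varrho)^2\ge\nu(\Gamma(\beta))/2\big)\ge1/12. \tag{7.3}$$

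For $a=(\alpha,\beta)\in\{0,1\}^{2m+1}\times\{0,1\}^m$, with Hamming weight $|a|$, define
$$F(a)=i^{|a|}(-1)^{\alpha\cdot\Gamma(\beta)}s(\beta).$$
This function has a circuit of polynomial size. Let $X_j$ flip the $j$-th bit, and set
$$\widehat F=\prod_{j=1}^n\Big(\frac{1+i}2+\frac{1-i}2X_j\Big)F .$$
The $(a',a)$ entry of this product is $2^{-n/2}e^{i\pi n/4}(-i)^{|a'|+|a|}(-1)^{a'\cdot a}$. Summing over $\alpha$ gives
$$|\widehat F(\zeta,\varrho)|=2^{(m+1)/2}|Z(\zeta,\varrho)|. \tag{7.4}$$
In particular, $\widehat F$ vanishes when the first bit of its argument is $1$.

*Step 2: the wave equation computes $\widehat F$.* For $y\in\mathbb R^n/\mathbb Z^n$, let $\mathsf b(y)_j=1$ if $\cos2\pi y_j<0$, and $\mathsf b(y)_j=0$ otherwise. A shift of $y_j$ by $1/2$ flips this bit almost everywhere, and acts on Fourier coefficients by $(-1)^{k_j}$. We have
$$\frac{1+i}2+\frac{1-i}2(-1)^{k_j}=i^{k_j^2}.$$
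Hence the multiplier $i^{|k|^2}$ sends $F(\mathsf b)$ to $\widehat F(\mathsf b)$. The multiplier $(-i)^{|k|^2}$ sends it to $\widehat F(\bar{\mathsf b})$, where the bar flips all bits.

In each variable, $F(\mathsf b(y))$ is a constant plus a square wave of amplitude at most $1$. Its squared Fourier coefficients outside $|k|_\infty\le R$ therefore sum to at most $n/R$. Take $R=\lceil n/\delta^2\rceil$.

Choose a polynomially large power of two $q$ such that $N=\lceil2Tq^2\rceil$ satisfies $n^2R^4/N\le\delta$. Define
$$\psi^*(x)=\cos(2\pi Nx_0)\,F(\mathsf b(qx')).$$
Its frequencies are $(\pm N,qk)$. With $\vartheta=2\pi TN$, Taylor's formula gives
$$\Big|2\pi T\sqrt{N^2+q^2|k|^2}-\vartheta-\frac\pi2|k|^2\Big|\lesssim\frac{|k|^4}N\le\delta\qquad\text{for }|k|_\infty\le R .$$
Consequently $\|\mathsf C(T)\psi^*-\mathcal U\|\lesssim\delta$, where
$$\mathcal U(x)=\frac12\cos(2\pi Nx_0)\big[e^{i\vartheta}\widehat F(\mathsf b)+e^{-i\vartheta}\widehat F(\bar{\mathsf b})\big],\qquad\mathsf b=\mathsf b(qx'),\qquad\|\mathcal U\|\le1 .$$

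*Step 3: network data.* We construct a network $\Psi_1$, of polynomial size and $C^2$ norm, with $\|\Psi_1-\operatorname{Re}\psi^*\|\lesssim\delta$. The same construction gives $\Psi_2$ for $\operatorname{Im}\psi^*$.

Let $\gamma=\delta^2/n$. Apply Lemma 7.1(b) to Chebyshev polynomials of the inputs $\cos2\pi x_j$. This gives networks $f_0$ and $f_j$, of polynomial size and $C^2$ norm, uniformly within $\gamma$ of $\cos2\pi Nx_0$ and $\cos2\pi qx_j$ respectively.

Let $\sigma(z)=(1+\tanh Hz)/2$ with $H\ge2$. For $|z|\ge\gamma$,
$$|\sigma(z)-1_{z>0}|+|\sigma'(z)|+|\sigma''(z)|\le7H^2e^{-2H\gamma}. \tag{7.5}$$
Write $\operatorname{Re}F$ as the difference of two output bits of a NAND circuit. Replace its inputs by $\sigma(-f_j)$, and each gate with inputs $z_1,z_2$ by $\sigma(\frac32-z_1-z_2)$. The resulting network $\tilde F$ has $|\tilde F|\le1$ and $C^2$ norm at most $E=H^{\mathrm{poly}(d)}$. To suppress its large derivatives, use the mask
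$$\mathsf m=\sigma\Big(\frac12-\sum_{j=1}^n\big[\sigma(f_j+2\gamma)-\sigma(f_j-2\gamma)\big]\Big).$$

Since $\ln E$ grows only logarithmically in $H$, a polynomially large $H$ makes $Ee^{-2H\gamma}$ exponentially small in $d$. For this $H$, the mask has polynomial $C^2$ norm, and (7.5) gives the following, with minima taken over $1\le j\le n$.

- Where $\min_j|f_j|\le\gamma$, the argument of the mask is at most $-1/4$. The mask and its derivatives up to order two are then at most $1/E$.
- Where $\min_j|f_j|\ge\gamma$, induction through the gates shows that every $\sigma$ in $\tilde F$ has an argument of modulus at least $\gamma$. The first and second derivatives of $\tilde F$ are then $O(1)$.
- Where $\min_j|f_j|\ge3\gamma$, we have $|\mathsf m\tilde F-\operatorname{Re}F(\mathsf b(qx'))|\le\delta$. The complement of this set has measure $\lesssim n\gamma=\delta^2$.

Thus $f_0\mathsf m\tilde F$ has polynomial $C^2$ norm and is within $C\delta$ of $\operatorname{Re}\psi^*$ in $L^2$. Realize the two products by Lemma 7.1(c), with $1/\eta=E^2\,\mathrm{poly}(d)$. The coefficients are at most $e^{\mathrm{poly}(d)}$, so the resulting network $\Psi_1$ has the required properties.

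*Step 4: removing the nonlinearity.* Choose a polynomially large $B$ with $\|\Psi_j/B\|_{C^2}\le1/d$. Let $u_j$ solve (2.1) with data $(\Psi_j/B,0)$, for $j=1,2$. Suppose that, for infinitely many $d$, there are networks $\Phi_1,\Phi_2$ of polynomial size with $\|\Phi_j-u_j(T)\|\le\delta/B$.

Let $\tau$ be the translation by $1/(2N)$ in $x_0$. The operator $\frac12(1-\tau)$ is a contraction that fixes $\mathcal U$. By Lemma 2.1(a),
$$B\|(1-\tau)u_j^{\rm nl}(T)\|\lesssim\|\Psi_j\|/N\lesssim\delta .$$
Therefore $\Phi=\frac B2(1-\tau)(\Phi_1+i\Phi_2)$ satisfies $\|\Phi-\mathcal U\|\lesssim\delta$. Fix $\delta$ so that $\|\Phi-\mathcal U\|\le1/100$.

*Step 5: the distinguisher.* Given $\zeta_0\in\{0,1\}^{2m}$, put $\zeta=(0,\zeta_0)$. Draw $x$ uniformly among the points at which the first $2m+1$ bits of $\mathsf b(qx')$ equal $\zeta$. Compute $|\Phi(x)|$ within $1$, and accept if the result exceeds $2^{m/2}/16$.

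By Lemma 7.2, polynomially many binary digits of $x$, of the coefficients and of the neuron values suffice for this computation. Since $q$ is a power of two, each bit $\mathsf b(qx')_j$ depends on two digits of $x_j$, so these digits can be sampled exactly. The test is thus a randomized circuit of polynomial size.

If $\zeta_0$ is uniform, then $x$ has density at most $2$. Since $\|\Phi\|\le2$, Markov's inequality bounds the acceptance probability by $O(2^{-m})$.

Now let $\zeta_0=\Gamma_0(\beta)$ with $\beta$ uniform. Then $x$ has density $2^{m+1}\nu(\zeta)$, and $\widehat F(\bar{\mathsf b})=0$. The coordinate $x_0$ and the last $m$ bits of $\mathsf b$ are uniform and independent. By (7.3), (7.4) and $\mathbb P(|\cos2\pi Nx_0|\ge\frac12)=\frac23$,
$$\mathbb P\Big(|\mathcal U(x)|\ge\tfrac14\,2^{m/2}\sqrt{\nu(\zeta)}\Big)\ge\frac1{18}.$$
By Markov's inequality with the density above,
$$\mathbb P\Big(|\Phi(x)-\mathcal U(x)|\ge\tfrac18\,2^{m/2}\sqrt{\nu(\zeta)}\Big)\le128\,\|\Phi-\mathcal U\|^2\le0.0128 .$$
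Since $\nu(\zeta)\ge1$, the test accepts with probability at least $0.04$ for large $m$. After fixing its random bits by averaging, this contradicts the choice of $\Gamma_0$.

Finally, let $\psi^{(d)}$ be whichever of $\Psi_1/B$ and $\Psi_2/B$ has the solution requiring the larger network at accuracy $\delta/B$. The theorem follows for a sufficiently large $\kappa_1$. ∎

### 7.3 Proof of the Main Theorem from Section 5: Linear Elastodynamic Equation

Let $c_s^2=\mu/\rho$ and $c_p^2=(2\mu+\lambda)/\rho$.

A field $u(x_1,\dots,x_{d-1},t)\,e_d$ solves the system exactly when $u$ solves the wave equation with speed $c_s$. The lower bound follows from Theorem 3.4, after rescaling time, and from $\Lambda(\varepsilon,d-1)\ge\frac23\Lambda(\varepsilon,d)$.

For the upper bound, let $\mathbf u^s$ and $\mathbf u^p$ be the componentwise solutions at time $T$ of the wave equations with speeds $c_s$ and $c_p$ and the given data. Then
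$$\mathbf u(T)=\mathbf u^s+\Pi\mathbf z,\qquad\mathbf z=\mathbf u^p-\mathbf u^s,\qquad\|\mathbf z\|+\|A\mathbf z\|\lesssim1,$$
where $\Pi$ has symbol $\xi\xi^T/|\xi|^2$ for $\xi\ne0$, and $0$ at $\xi=0$. Apply (3.5), with time rescaled, to all components with the same sample points. This gives estimators $\mathbf U^s,\mathbf U^p$ with error $\lesssim\varepsilon$, each using $e^{C\Lambda}$ evaluations.

For a standard Gaussian vector $Z$ in $\mathbb R^d$, define
$$\Pi_\varepsilon\boldsymbol\phi(x)=\int_{\varepsilon^2}^{1/\varepsilon}\mathbb E\big[(I-ZZ^T)\,\boldsymbol\phi(x+\sqrt{2s}\,Z)\big]\,\frac{ds}{2s}. \tag{7.6}$$
Its symbol is that of $\Pi$ multiplied by $e^{-\varepsilon^2|\xi|^2}-e^{-|\xi|^2/\varepsilon}$. Hence $\Pi_\varepsilon$ is a contraction, and
$$\|(\Pi-\Pi_\varepsilon)\mathbf z\|\le\varepsilon\|A\mathbf z\|+e^{-4\pi^2/\varepsilon}\|\mathbf z\|\lesssim\varepsilon .$$

The measure $ds/(2s)$ in (7.6) has mass $\frac32\ln(1/\varepsilon)$. By translation invariance,
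$$\mathbb E\big\|(I-ZZ^T)\boldsymbol\phi(\cdot+\sqrt{2s}\,Z)\big\|^2=(d+1)\|\boldsymbol\phi\|^2 .$$
So $O(d\,\varepsilon^{-2}\ln^2(1/\varepsilon))$ independent samples of $(s,Z)$ approximate $\Pi_\varepsilon(\mathbf U^p-\mathbf U^s)$ with error $\lesssim\varepsilon$. Adding $\mathbf U^s$ gives an estimator of $\mathbf u(T)$ with error $\lesssim\varepsilon$ and at most $d\,e^{C\Lambda}$ evaluations. ∎
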